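# Center-Spike Convergence of Finite-Length Neuron Models for Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Hebbian neuron can find an independent component of a raw instantaneous mixture. Applied to a delay line, the same rule is the constant modulus algorithm, and truncating the line can create false stable points at every length. We prove that the customary initialization, slightly perturbed, avoids them.

Let an i.i.d. source of negative kurtosis pass through an FIR channel of order at most $L$, with gain between fixed bounds and sufficiently weak white Gaussian noise. One length $N_0$ suffices for all such channels, including those with spectral nulls. With $N\ge N_0$ taps, the averaged rule converges from almost every point near the center spike to an equalizer with nearly the Wiener error. Without noise this error is at most $4L/N$, while on some channels no $N$-tap equalizer does better than $L/(N+2L)$.

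For noiseless, stably invertible square convolutive mixtures with exponentially decaying taps, almost every start of moderate norm succeeds, provided its outer $O(\log N)$ taps are small relative to its largest tap. The results also hold for positive kurtoses, with a rule that uses the output variance. If the sources have all moments, they carry over to the on-line rules with high probability for small learning rates.

## 1 Introduction

Blind deconvolution is the problem of recovering an i.i.d. signal from an unknown filtered version of it. In the multichannel form of the problem we observe

$$x(t)=\sum_l A_l\,s(t-l)+\nu\,\mathbf n(t). \tag{1}$$

Here $s(t)$ contains $n$ independent source signals, the $A_l$ are unknown $n\times n$ matrices, and $\mathbf n(t)$ is noise. A neuron with $N$ taps receives $X(t)=(x(t-1),\dots,x(t-N))$ and computes

$$y(t)=w^*X(t). \tag{2}$$

The goal is to make $y$ a scaled and delayed copy of one source.

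For instantaneous mixtures, Hyvärinen and Oja (1997), building on Delfosse and Loubaton (1995), showed that the rule

$$w(t+1)=w(t)+\mu(t)\,X(t)\,\overline{y(t)}\,\bigl(1-|y(t)|^2\bigr) \tag{3}$$

finds a component of negative kurtosis without any sphering. Deconvolution was a main motivation for their one-unit approach, and they assumed that truncation of a long delay line can be ignored. In communications, (3) is the *constant modulus algorithm* (Godard, 1980; Treichler and Agee, 1983; see Johnson et al., 1998).

With a doubly infinite delay line, the criterion behind (3) has no false local optima (Foschini, 1985; Shalvi and Weinstein, 1990). A finite line, however long, can have false stable points (Ding et al., 1991; Li et al., 1995). The usual remedy, which goes back to Godard and Foschini, is to take a long filter and start it from a *center spike*: one non-zero tap in the middle.

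The convergence theorems known to us justify this remedy only if the initial output is already dominated by one source symbol. Li and Ding (1995) require its normalized kurtosis to exceed half that of the source in magnitude, and they also discuss why a long filter should generally succeed otherwise. Schniter and Johnson (2000) give related local conditions that allow noise. For a center spike, such conditions restrict the unknown channel. The kurtosis condition fails already for three equal taps.

Other guarantees concern different problems. They use oversampling, so that an exact finite inverse exists (Li and Ding, 1996), convex criteria (Vembu et al., 1994; Sun and Donoho, 2021), or circular convolution, which has no truncation (Li and Bresler, 2019).

We prove that the slightly perturbed center spike works *for every FIR channel*, when the filter is long enough and the noise is weak enough. No sphering or re-centering is used. For a given source and rule, the required length depends only on bounds for the order and gain of the channel, so it can be chosen blindly. A second theorem covers a much larger class of starts for noiseless invertible mixtures. Since the false optima really exist, the proofs follow the trajectory and show that it cannot reach them.

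The paper is organized as follows. Section 2 gives the learning rules and their averaged form. Section 3 treats the center spike, Section 4 convolutive mixtures, and Section 5 on-line learning. Section 6 concludes. The proofs are in Appendix A.

## 2 Deconvolution Using Kurtosis

### 2.1 The learning rules

The signals may be real or complex. The variables $s_i(t)$ are mutually independent, and identically distributed in $t$, with zero mean, unit variance and finite fourth moment. In the complex case we also assume $E\{s_i^2\}=0$. The noise is independent of the sources and is standard white Gaussian, circular in the complex case.

Put $p=3$ in the real case and $p=2$ in the complex case. The kurtoses are $\kappa_i=E\{|s_i|^4\}-p$. Both signs of kurtosis are covered by the rule

$$w(t+1)=w(t)+\mu(t)X(t)\overline{y(t)}\,\bigl[1+\sigma|y(t)|^2-(b+\sigma p)\,w(t)^*\mathbf C\,w(t)\bigr], \tag{4}$$

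where $\mathbf C=E\{XX^*\}$ and $\sigma=\pm1$. Throughout, we assume

$$0<\sigma\kappa_i<b\qquad\text{for all } i. \tag{5}$$

The choice $\sigma=-1$, $b=p$ gives (3), and (5) then says only that the kurtoses are negative. For positive kurtoses, the rule needs an upper bound $b$ and the output variance $w^*\mathbf Cw$.

### 2.2 The averaged equation

We regard $w$ as a sequence supported on the *window* $\{1,\dots,N\}$, and write $P$ for restriction to the window. The *global response* is $z=Hw$, where $z_j=\sum_lA_{j-l}^*w_l$. Its scalar entry with index $a=(i,j)$ is the weight of $s_i(t-j)$ in $y(t)$. With $\pi=\|z\|^2+\nu^2\|w\|^2$, independence gives

$$E\{|y|^2\}=\pi,\qquad E\{|y|^4\}=\sum_a\kappa_i|z_a|^4+p\pi^2 .$$

For the analysis we rescale $w$ by $\sqrt b$ and put $k_a=\sigma\kappa_i/b\in(0,1)$. Differentiating the two moments gives the averaged form of (4):

$$\dot w=G(w):=PH^*g+\nu^2\lambda w,\qquad g_a=(\lambda+k_a|z_a|^2)z_a,\qquad \lambda=1-\pi. \tag{6}$$

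We use the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Then $4G$ is the gradient of

$$J=Q-\lambda^2,\qquad Q=\sum_ak_a|z_a|^4, \tag{7}$$

and

$$\dot J=4\|G\|^2,\qquad \langle w,G\rangle=\lambda\pi+Q=\lambda+J. \tag{8}$$

With $M=HPH^*$, the global response obeys

$$\dot z=Mg+\nu^2\lambda z. \tag{9}$$

We call an equilibrium *stable* if the Hessian of $J$ there is negative definite, apart from the phase direction $\mathrm iw$ in the complex case. We call it a *strict saddle* if the Hessian has a positive eigenvalue.

The quality of an equalizer for the symbol $a=(i,j)$ is measured by

$$\operatorname{mse}_a(w)=\min_c E\{|c\,y(t)-s_i(t-j)|^2\},\qquad \operatorname{mmse}_a=\min_w\operatorname{mse}_a(w).$$

Thus $\operatorname{mmse}_a$ is the error of the $N$-tap Wiener equalizer, designed with full knowledge of the channel.

## 3 One-Unit Learning from a Center Spike

### 3.1 Introduction

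We first recall why the initial value matters.

**Example 1** (after Ding et al., 1991). Let $x(t)=\alpha x(t-1)+s(t)$ with $0<\alpha<1$. Then $X(t)$ is an invertible instantaneous mixture of the independent variables $s(t-1),\dots,s(t-N+1)$ and $x(t-N)$. The last of these has a kurtosis of the same sign as $s$. The neuron therefore has a stable point whose output is proportional to the unequalized signal $x(t-N)$. Its error is $\alpha^2$, for every $N$.

### 3.2 Convergence for every FIR channel

**Theorem 1.** *Fix $L\ge1$, $R\ge1$, and $\sigma,b,\kappa$ satisfying (5). There are positive constants $N_0,D_0,\nu_0,\delta,C,c$, depending only on these, with the following property. Assume that*

*1) $n=1$, $A_l=0$ unless $0\le l\le L$, and $R^{-2}\le\sum_l|A_l|^2\le R^2$;*

*2) $N\ge N_0$ and $0\le\nu\le\nu_0$;*

*3) $\|w(0)-e_{j_0}\|\le\delta$, where $e_{j_0}$ is the unit spike at $j_0=\lceil N/2\rceil$.*

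*Then the averaged trajectory of (4) converges. For Lebesgue-almost every such $w(0)$, its limit $w^\infty$ is stable, and for some delay $j$ with $|j-j_0|\le D_0$,*

$$\operatorname{mse}_j(w^\infty)\le\bigl(1+C\operatorname{mmse}_j^2\bigr)\operatorname{mmse}_j\le\frac{4L}{N}+C\nu^c. \tag{10}$$

Nothing is assumed about the zeros of the channel or the quality of the initial output.

The mechanism is as follows. After a short transient, small entries of $z$ are damped. An entry can then become large only near entries that have already been large, and doing so raises $J$ by a fixed amount. Since $J$ is bounded, the large entries stay near the center.

The main difficulty is that spectral nulls make the damping arbitrarily slow in some directions. Lemma 3 in the Appendix yields a polynomial decay that is uniform over all channels of order at most $L$. Once the trajectory is confined, closeness to the Wiener equalizer is a local fact of the kind studied by Zeng et al. (1998).

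**Example 2.** The order $L/N$ in (10) is optimal, even among trained equalizers. Let $x(t)=(s(t)-s(t-L))/\sqrt2$. On $\{1,\dots,N+L\}$, the orthogonal complement of the attainable responses consists of the $L$-periodic sequences. So for $j$ in this range, $\operatorname{mmse}_j$ is the reciprocal of the size of its residue class. Hence $\operatorname{mmse}_j\ge L/(N+2L)$ for every delay.

**Example 3.** The words "almost every" cannot be omitted. Take $A_0=A_1$ as the only taps, $N$ odd, and $w(0)=e_{j_0}$ exactly. By symmetry, $z_j=z_{N+2-j}$ at all times, so no single entry can dominate. Under the hypotheses of Theorem 1, an arbitrarily small random perturbation with a density removes this problem with probability one.

## 4 One-Unit Learning for Convolutive Mixtures

For an invertible channel, the start need not resemble a spike. It is enough that its outer taps are small.

**Theorem 2.** *Fix $R\ge1$, parameters satisfying (5), and a channel with any number $n$ of sources such that*

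*1) $\nu=0$, the $A_l$ decay exponentially in $|l|$, and $\det\sum_lA_le^{\mathrm il\omega}\ne0$ for all real $\omega$.*

*There are $K,\delta,c>0$, depending only on these data, with the following property. Let $N\ge2$ and $K\log N\le D\le N/4$, and assume that*

*2) $1/R\le\|w(0)\|\le R$;*

*3) each of the first $D$ and last $D$ taps satisfies $\|w_j(0)\|\le\delta\max_l\|w_l(0)\|$.*

*Then the averaged trajectory of (4) converges. For almost every such $w(0)$, its limit is stable, and $\operatorname{mse}_a(w^\infty)\le e^{-cD}$ for some source and delay $a$.*

Here the initial output may be almost Gaussian. The response can then spread while raising $J$ very little, so the counting argument of Theorem 1 is not enough. We use instead a spatially weighted form of the concavity method that Levine (1973) introduced for blow-up in parabolic equations.

**Example 4.** Let $w(0)$ be uniform on the unit sphere, that is, a normalized standard Gaussian vector. Before normalization, the largest tap exceeds $\frac12\sqrt{\log N}$ except with probability $\exp(-N^{\Omega(1)})$. Some outer tap exceeds $\frac\delta2\sqrt{\log N}$ with probability at most $O(D)N^{-\Omega(\delta^2)}$. Take $D$ to be a small power of $N$. For some $c'>0$ and all large $N$, the limiting error is then at most $\exp(-N^{c'})$ with probability at least $1-N^{-c'}$.

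## 5 The On-Line Learning Rules

Successive inputs $X(t)$ overlap and are therefore dependent. The usual argument of stochastic approximation (Kushner and Clark, 1978) still applies.

**Theorem 3.** *In the setting of Theorem 1 or 2, assume that the sources have moments of all orders. Fix a start whose averaged trajectory has a stable limit $w^\infty$. For every $\varepsilon>0$ there is $\mu_0>0$ with the following property. If the deterministic learning rates $\mu(t)>0$ satisfy $\sum\mu(t)=\infty$ and $\sum\mu(t)^2\le\mu_0$, then with probability at least $1-\varepsilon$ the iterates of (4) converge to the set $\{cw^\infty:|c|=1\}$.*

The error $\operatorname{mse}_a$ is constant on this set, so the bounds above apply to the on-line rule. The number $\mu_0$ may depend on the sources, the channel, $N$ and the start.

## 6 Conclusions

Truncation gives a Hebbian deconvolution neuron false stable points, but a long neuron avoids them from almost every start near the center spike. At low noise this holds uniformly over all scalar channels of bounded order and fixed gain range. Without noise, the worst-case error is within a constant factor of that of the best trained equalizer. For noiseless invertible mixtures with exponentially decaying taps, a logarithmic margin of small taps suffices.

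The constants obtained are large and are not intended as design values. We have not bounded the convergence time, and we have not treated strong noise or mixtures with kurtoses of both signs.

## A Appendix: Proofs of Theorems 1, 2 and 3

We work with (6); the rescaling changes the initial values only by the factor $\sqrt b$. In A.1–A.4, the positive constants $c,C$ may change from line to line and depend only on the data fixed in the relevant theorem. Expressions such as $k|z|^2z$ are taken entrywise. The *depth* of a delay $j$ is

$$d(j)=\max\{0,\min(j,N+1-j)\}.$$

In both theorems $H$ is injective on the window, so $J\to-\infty$ as $\|w\|\to\infty$, and trajectories are bounded. We use two published results.

* A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984).
* For a $C^1$ map of Euclidean space with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2).

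Thus every trajectory of (6) converges. Applying the second result to the time-one map, only a null set of trajectories converges to strict saddles.

### A.1 The transient and the equilibria

**Lemma 1.** *Suppose $\|w(0)\|\le C$, $\pi(0)\ge c$ and $\nu\le1$. Then $c\le\pi(t)\le C$ for all $t$, and there is $t_0\le CQ(0)^{-1/2}$ such that*

$$J(t_0)\ge cQ(0),\qquad \int_0^{t_0}\bigl(|\lambda|+\|z\|_\infty^2\bigr)\,dt\le C. \tag{11}$$

*Proof.* The upper bound on $\pi$ follows from $J(0)\le J\le(\max k_a)\pi^2-(1-\pi)^2$. Let $\pi_0=\min(1,\pi(0))$. If $\pi(t)<\pi_0$, then $\pi=\pi_0$ at an earlier time. Hence $2\pi(t)-1\ge J(t)\ge-(1-\pi_0)^2$, and so $\pi(t)\ge\pi_0/2$.

Let $\alpha\le1/2$ be a small constant, and let $t_0\in[0,\infty]$ be the first time at which $J\ge\alpha Q$. Before $t_0$,

$$Q\le2\lambda^2,\qquad -\lambda^2\le J\le2\alpha\lambda^2 .$$

It follows that $|\lambda+J|\ge c|\lambda|$. For $\lambda>0$, use $\lambda+J=\lambda\pi+Q$. For $\lambda<0$, use the smallness of $\alpha$. By (8), $\dot J\ge c\lambda^2/\|w\|^2$.

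The bounded increasing function $\phi=\operatorname{sign}(J)\sqrt{|J|}$ therefore satisfies $\dot\phi\ge c|\lambda|/\|w\|^2$ almost everywhere. Using (8) again,

$$\Bigl|\frac d{dt}\log\|w\|^2\Bigr|\le\frac{C|\lambda|}{\|w\|^2}\le C\dot\phi .$$

So $\|w\|\le C$ before $t_0$, and then $\int_0^{t_0}|\lambda|\le C$. Also $\|z\|_\infty^2\le C\sqrt Q\le C|\lambda|$. This proves the integral bound.

Now regard (9) as a linear equation for $z$ with integrable coefficients. Since $M$ is bounded on $\ell^4$, Gronwall's inequality gives $Q(t)\ge cQ(0)$ up to $t_0$. Thus $|\lambda|\ge c\sqrt{Q(0)}$ before $t_0$, which bounds $t_0$. Finally, $J(t_0)\ge\alpha Q(t_0)\ge cQ(0)$. ∎

The next lemma classifies equilibria by counting large entries. This idea is familiar from the infinite filter (Foschini, 1985) and from sparse deconvolution (Zhang et al., 2018).

**Lemma 2.** *There is $c_*>0$, depending only on the $k_a$, with the following property. Let $w$ be an equilibrium with $J>0$, and put*

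$$S=\{a:k_a|z_a|^2>J/2\},\qquad \vartheta^2=\sum_{a\in S}\operatorname{mmse}_a .$$

*If $\vartheta\le c_*J$, then either $w$ is a strict saddle, or $S=\{a\}$, $w$ is stable, and $\operatorname{mse}_a(w)\le\vartheta^2+C\vartheta^6$.*

*Proof.* Put $\hat z=(z,\nu w)$, with $k=0$ on the added coordinates. These vectors form a subspace $\hat V$, with orthogonal projection $\hat\Pi$, and $\operatorname{mmse}_a=\operatorname{dist}(e_a,\hat V)^2$. Regard $J=\sum k|\hat z|^4-(1-\|\hat z\|^2)^2$ as a function on the whole space.

By (8), $\lambda=-J$. So $\|\hat z\|^2=1+J\le C$, and $\hat g=(k|\hat z|^2-J)\hat z$ is orthogonal to $\hat V$. In particular $\langle\hat g,\hat z\rangle=0$, so $S$ is not empty.

Suppose $S$ contains two indices. Choose a unit vector $\xi\perp\hat z$ supported on them, whose entries are real multiples of those of $z$. The second derivative of $J$ along $\xi$ is

$$12\sum_a k_a|z_a|^2|\xi_a|^2-4J\ge2J .$$

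The Hessian is bounded and $\|\xi-\hat\Pi\xi\|\le\vartheta$. So the second derivative along $\hat\Pi\xi$ is positive, and $w$ is a strict saddle.

Suppose $S=\{a\}$, and write $\hat z=z_ae_a+z'$. We have $|g_a|\le\vartheta\|\hat g\|$, and the rest of $\hat g$ has norm at most $J\|z'\|$. Hence $\|\hat g\|\le2J\|z'\|$. From $\langle\hat g,\hat z\rangle=0$ we get

$$\tfrac12J\|z'\|^2\le|g_a||z_a|\le2\vartheta J\|z'\||z_a| ,$$

so $\|z'\|\le4\vartheta|z_a|$. The identity $J\hat z=\hat\Pi(k|\hat z|^2\hat z)$ now shows that a multiple of $\hat z$ differs from $\hat\Pi e_a$ by an element of $\hat V$ of norm $O(\vartheta^3)$. Pythagoras' theorem gives the error bound.

Finally, $|z_a|^2=1+J+O(\vartheta^2)$ and $k_a|z_a|^2=J+O(\vartheta^2)$. So $\hat z$ is within $O(\vartheta)$ of a multiple $z^\circ$ of $e_a$ with $\|z^\circ\|^2=1/(1-k_a)$. The Hessian at $z^\circ$ has eigenvalue $-8$ along $z^\circ$, eigenvalue $0$ along $\mathrm iz^\circ$ in the complex case, and eigenvalue $-4k_a/(1-k_a)$ in all other directions. For small $c_*$, the Hessian at $\hat z$ is therefore negative definite transversally to the phase direction. ∎

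### A.2 Estimates uniform over FIR channels

Let $V$ be the space of attainable responses $Hw$, and let $\Pi$ be the orthogonal projection onto $V$.

**Lemma 3.** *Under hypothesis 1) of Theorem 1, the following hold for all $N$.*

*(i) $\operatorname{dist}(e_j,V)^2\le L/d(j)$ for $1\le j\le N$.*

*(ii) For every $j\in\mathbb Z$ and $0<\varepsilon\le1/2$, there is $u$ supported on the window with $\|Hu-\Pi e_j\|\le\varepsilon$ and $\|u\|\le\varepsilon^{-C}$.*

*Proof.* (i) We may assume $d=d(j)>L$. The responses of a filter with $d-L$ taps form a subspace of codimension $L$ in a space with $d$ coordinates. The squared distances of the $d$ unit spikes from this subspace sum to $L$, so one of them is at most $L/d$. Shift that spike to $j$. The shifted filter lies within $[j-d+1,j+d-1]$, and hence within the window.

(ii) It suffices to treat small $\varepsilon$. We work over $\mathbb C$; in the real case, take real parts at the end. Identify sequences with Laurent polynomials in $Z$. Then $H$ is multiplication by

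$$h=h_*\prod_i(\alpha_i+\beta_iZ),\qquad\max(|\alpha_i|,|\beta_i|)=1,$$

with at most $L$ factors. Here $|h_*|$ is the Mahler measure of $h$, so $2^{-L}\|h\|\le|h_*|\le\|h\|$.

If $u$ is supported on an interval of length $N$, solving by recursion gives $\|u\|\le N\|(\alpha_i+\beta_iZ)u\|$. Iterating over the factors,

$$\|u\|\le CN^L\|Hu\|. \tag{12}$$

Call $1-\min(|\alpha_i|,|\beta_i|)$ the *gap* of a factor. It is the minimum modulus of that factor on the unit circle. Put $\theta_0=\varepsilon$ and $\theta_{i+1}=\theta_i^{6L+6}$. One of the intervals $(\theta_{i+1},\theta_i]$, $0\le i\le L$, contains no gap. Let $\theta$ be its right endpoint, so that $\varepsilon^C\le\theta\le\varepsilon$.

Write $h=h_1h_2$, where $h_2$ is the product of the $L_2$ factors with gap at most $\theta^{6L+6}$. Then $|h_1|\ge c\theta^L$ on the unit circle. Put $q=\lfloor\theta^{-6L-6}\rfloor$. If $N<2Lq$, solve $Hu=\Pi e_j$ exactly and use (12). From now on assume $N\ge2Lq$.

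*Approximate inversion of $h_2$.* Each of its factors has the form $\alpha(1-\omega Z)$, with $|\alpha|\ge1/2$ and $|\omega|^q\le C$. We have

$$(1-\omega Z)\sum_{i=0}^{q-1}\Bigl(1-\frac iq\Bigr)(\omega Z)^i=1-\frac1q\sum_{i=1}^q(\omega Z)^i .$$

The last term has $\ell^1$ norm at most $C$ and $\ell^2$ norm at most $Cq^{-1/2}$. Multiply these identities over the factors and shift by $Z^l$. This gives $u_l$ with

$$\|h_2u_l-e_l\|\le Cq^{-1/2},\qquad\|u_l\|\le(Cq)^L. \tag{13}$$

For $1\le l\le N-Lq$, the sequence $u_l$ is supported on the window. For $N-Lq<l\le N+L_2$, use the same construction in $Z^{-1}$. It has support in $[l-L_2q,\,l-L_2]$, which also lies in the window.

*Projection for $h_1$.* Let $P'$ restrict to $\{1,\dots,N+L_2\}$, and let $H_1$ be multiplication by $h_1$. The range of $H_1P'$ contains $V$. The projection of $e_j$ onto this range is $H_1v$, where

$$v=T^{-1}P'H_1^*e_j,\qquad T=P'H_1^*H_1P' .$$

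The matrix $T$ has bandwidth at most $L$, and $c\theta^{2L}\le T\le C$. Truncate the series $T^{-1}=C^{-1}\sum_i(I-T/C)^i$ after $\lceil\theta^{-2L-1}\rceil$ terms. The resulting vector $v'$ satisfies

$$\|v-v'\|\le C\theta^{-2L}e^{-c/\theta}\le\varepsilon^2 .$$

It has at most $C\theta^{-2L-1}$ non-zero entries and norm at most $C\theta^{-2L}$. So $\|v'\|_1\le C\theta^{-3L-1}$.

Put $u=\sum_lv'_lu_l$. By (13), $\|u\|\le\varepsilon^{-C}$ and

$$\|Hu-H_1v\|\le C\bigl(\varepsilon^2+\theta^{-3L-1}q^{-1/2}\bigr)\le\varepsilon .$$

Apply $\Pi$, which fixes $Hu$ and maps $H_1v$ to $\Pi e_j$. ∎

We need two consequences. By the spectral theorem, $\|e^{-\tau M}HP\|\le\tau^{-1/2}$. So (ii) gives $\|e^{-\tau M}\Pi e_j\|\le\varepsilon+\varepsilon^{-C}\tau^{-1/2}$. Optimizing over $\varepsilon$, and using $M=M\Pi$ and $\|Me^{-\tau M/2}\|\le C/(1+\tau)$, we obtain for all $j$ and $\tau\ge0$

$$\|e^{-\tau M}\Pi e_j\|\le C(1+\tau)^{-c},\qquad\|e^{-\tau M}Me_j\|\le C(1+\tau)^{-1-c}. \tag{14}$$

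Second, as long as $\pi\le C$, we have $\|g\|\le C$ and $\|PH^*g\|\le\|G\|+C\nu$. Approximate $e_j$ by $Hu$, using both parts of the lemma, and optimize over $\varepsilon$. For $1\le j\le N$ this gives

$$|g_j|\le C\,d(j)^{-1/2}+C(\|G\|+\nu)^c. \tag{15}$$

### A.3 Proof of Theorem 1

For small $\delta$ we have $Q(0)\ge c$ and $\pi(0)\ge c$. By Lemma 1 and $Q\ge J$, there are $t_0\le C$ and $c_1>0$ such that

$$J\ge c_1\quad\text{and}\quad\max_jk|z_j|^2\ge2c_1\qquad(t\ge t_0).$$

Let $\varepsilon>0$, with $\varepsilon^2\le c_1/2$, be chosen below. Define the *radius* $r(t)$ as the least integer $r\ge L$ such that

$$|z_j(s)|<\varepsilon\qquad\text{whenever }|j-j_0|>r\text{ and }s\le t .$$

This is a non-decreasing, right-continuous step function. For small $\delta$ we have $r(0)=L$; set $r(0-)=L$ too. Let $T\le\infty$ be the first time at which $r>N/4$.

*Step 1: damping.* For $t_0\le t<T$, a largest entry $z_j$ has depth at least $N/4$, and $\lambda=g_j/z_j-k|z_j|^2$. By (15), there is $c_2>0$ such that, for large $N$ and small $\nu$,

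$$\|G\|\le c_2\quad\Longrightarrow\quad\lambda\le-c_1. \tag{16}$$

Since $\int_0^\infty\|G\|^2\le C$, the times at which $\|G\|>c_2$ have bounded measure. Therefore

$$\Lambda(s,t):=\int_s^t\lambda\le C-c_1(t-s)\qquad(0\le s\le t\le T). \tag{17}$$

These constants do not depend on $\varepsilon$.

*Step 2: distant entries stay small.* Put $U(s,t)=\exp\bigl(\Lambda(s,t)(M+\nu^2I)\bigr)$. The linear parts of (9) at different times commute, so

$$z(t)=U(0,t)z(0)+\int_0^tU(s,t)M\,(k|z|^2z)(s)\,ds. \tag{18}$$

By (14) and (17), $\|U(s,t)\|\le C$ and

$$\|U(s,t)\Pi e_j\|\le C(1+t-s)^{-c},\qquad\|U(s,t)Me_j\|\le C(1+t-s)^{-1-c}.$$

We claim that, for suitable constants $\varepsilon$, $d_0$ and $\delta$,

$$|z_j(t)|\le\varepsilon/2\qquad\text{if }t\le T\text{ and }|j-j_0|>r(t-)+d_0. \tag{19}$$

Split the cubic term in (18) into its parts outside and inside the radius $r(t-)$. We bound four contributions to $z_j(t)$, choosing the constants in this order.

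1. The outside part has $\ell^2$ norm at most $C\varepsilon^2$, so it contributes at most $C\varepsilon^2$. Fix $\varepsilon$ to make this at most $\varepsilon/8$.
2. The inside part at times $s<t-\tau$ contributes at most $C\tau^{-c}$. So does the initial term if $t>\tau$, because $z(0)\in V$. Fix $\tau$ to make their sum at most $\varepsilon/8$.
3. For $t-s\le\tau$ we have $|\Lambda(s,t)|\le C\tau$. The matrix $M$ is bounded and has bandwidth $L$. By the exponential series, the remaining contributions of the inside part and of $\sqrt b\,He_{j_0}$ tend to zero uniformly as $d_0\to\infty$. Fix $d_0$ to make their sum at most $\varepsilon/8$.
4. The perturbation of the initial spike contributes at most $C\delta$. Fix $\delta$ to make this at most $\varepsilon/8$.

This proves (19).

*Step 3: the radius is bounded.* By (19), the jumps of $r$ up to time $T$ are at most $d_0$. Put $s_0=0$, and let $s_{i+1}$ be the first time at which $r>r(s_i)+d_0$. If $s_{i+1}$ is finite and at most $T$, then $r(s_{i+1})\le r(s_i)+2d_0$.

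During $[s_i,s_{i+1}]$, some entry with $|j-j_0|\le N/4+d_0$ grows in modulus from at most $\varepsilon/2$ to $\varepsilon$. Since $\|\dot z\|\le C$, it spends a time at least $c\varepsilon$ with modulus in $[\varepsilon/2,\varepsilon]$.

At any such time, either $t<t_0$, or $\|G\|>c_2$, or (16) gives $|g_j|\ge c_1\varepsilon/4$. In the last case (15) bounds $\|G\|$ below by a positive constant, once $N_0$ is large and $\nu_0$ is small. All these times together have bounded measure.

So the number of intervals is bounded, and $r\le D_0$ up to time $T$ for a constant $D_0$. Taking $N_0\ge20D_0$ forces $T=\infty$.

*Step 4: the limit.* At the limit point $J\ge c_1\ge2\varepsilon^2$. Hence every $j\in S$ satisfies $|j-j_0|\le D_0$, and so $d(j)\ge0.45N$. By Lemma 3,

$$\operatorname{mmse}_j\le\inf_{0<\varepsilon'\le1/2}\Bigl[\bigl(\sqrt{L/d(j)}+\varepsilon'\bigr)^2+\nu^2(\varepsilon')^{-C}\Bigr]\le\frac{3L}N+C\nu^c .$$

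Since $|S|\le2D_0+1$, Lemma 2 applies when $N_0$ is large and $\nu_0$ is small. Strict saddles attract only a null set, and (10) follows. ∎

### A.4 Proof of Theorem 2

The transfer function and its inverse are analytic near the unit circle. So the kernels of $H$ and $H^{-1}$ are bounded by $Ce^{-2\gamma_0|l|}$ for some $\gamma_0>0$. Put

$$D'=D/4,\qquad\eta=e^{-\gamma_0D'} .$$

The *end zone* $\{j:d(j)\le D'\}$ consists of two half-lines. If $v$ vanishes on the end zone, then

$$\|v-HPH^{-1}v\|\le C\eta\|v\|. \tag{20}$$

We first choose a small $\gamma\le\gamma_0/20$, then $\delta$, and finally $K$. A large $K$ forces $N$ to be large, and makes $e^{-\gamma D'}$ smaller than any prescribed negative power of $N$.

*Weights.* Consider weights $0<\rho_j\le1$ with $|\log(\rho_{j+1}/\rho_j)|\le\gamma$, and write $\langle u,v\rangle_\rho=\langle u,\rho v\rangle$. By the Schur test, $H$, $H^{-1}$ and their adjoints are bounded in $\|\cdot\|_\rho$, and

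$$\|\rho^{-1/2}[\rho,H]\rho^{-1/2}\|\le C\gamma,$$

with constants independent of $\gamma$. For small $\gamma$, the matrix $\mathbf C=PH^*HP$ therefore satisfies $\langle\mathbf Cu,u\rangle_\rho\ge c\|u\|_\rho^2$ on the window.

The supremum over $j'$ of the norms with $\rho_j=e^{-\gamma|j-j'|}$ is equivalent to $\|\cdot\|_\infty$. Hence

$$\|e^{\Lambda\mathbf C}\|_{\infty\to\infty}\le Ce^{c\Lambda}\qquad\text{for }\Lambda\text{ bounded above by a constant.} \tag{21}$$

Call a weight *admissible* if it is also constant on each half-line of the end zone. For admissible $\rho$, any $q\in\ell^2$, and $u$ supported on the window,

$$\langle q,Hu\rangle_\rho=\langle PH^*q,u\rangle_\rho+O\bigl(\gamma\|PH^*q\|_\rho\|u\|_\rho+\eta\|q\|\|u\|\bigr). \tag{22}$$

Indeed, the difference of the two inner products is $\langle H^*q,H^{-1}[\rho,H]u\rangle$. The part $PH^*q$ of $H^*q$ gives the first error term. For $i$ outside the window, $(H^{-1})_{il}(\rho_l-\rho_j)H_{lj}$ vanishes unless $|i-l|+|l-j|>D'$. This gives the second error term.

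*Step 1: the transient.* We have $Q(0)\ge c\|w(0)\|_4^4\ge c/N$. By (9), (11) and Gronwall's inequality, each weighted norm of $z$ or $w$ changes by at most a constant factor on $[0,t_0]$. Apply this with the weights $e^{-\gamma|j-j'|}$, and restart the clock at $t_0$. With $\alpha=\|z(0)\|_\infty$, we now have

$$c/N\le\alpha^2\le C,\qquad J\ge c/N,\qquad\|w_j(0)\|+\|z_j(0)\|\le C\delta\alpha\quad\text{if }d(j)\le2D'.$$

Since $H$ is invertible, $c\le\|w\|\le C$ at all times. By (8),

$$(\lambda+J)^2\le C\dot J,\qquad\int_s^t\lambda\le C-\int_s^tJ. \tag{23}$$

*Step 2: local energy inequalities.* Let $\Theta(t)$ be Lipschitz, with $J\le\Theta\le C$ and $0\le\dot\Theta\le\dot J$. Suppose that $v(t)$ is supported on the window, that $\zeta=Hv$, and that

$$\dot v=PH^*q,\qquad q=(k|\zeta|^2-\Theta)\zeta+f,\qquad\|v\|,\|q\|\le C .$$

For an admissible weight, define

$$m=\|v\|_\rho^2,\qquad F=\sum_a\rho_a\bigl(k_a|\zeta_a|^4-2\Theta|\zeta_a|^2\bigr),\qquad r=\|\dot v\|_\rho/\sqrt m .$$

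Then $|\dot m|\le2rm$ and $-C\Theta m\le F\le Cm$. Moreover,

$$\dot F=4\langle q-f,H\dot v\rangle_\rho-2\dot\Theta\|\zeta\|_\rho^2,\qquad F+\Theta\|\zeta\|_\rho^2=\langle q-f,Hv\rangle_\rho .$$

Apply (22) with $u=\dot v$ and with $u=v$. For small $\gamma$ this gives

$$\dot F\ge3.6\,r^2m-C\bigl(\|f\|_\rho^2+\dot Jm+\eta\bigr), \tag{24}$$

$$F+c\,\Theta m\le1.1\,rm+C\bigl(\|f\|_\rho\sqrt m+\eta\bigr). \tag{25}$$

*Step 3: the largest entry produces damping.* We show that there are $c_3>0$ and $T_1\le C/\alpha^2$ with

$$J(t)\ge c_3\alpha^2\qquad(t\ge T_1). \tag{26}$$

Let $j'$ be the delay of a largest entry of $z(0)$. For small $\delta$ we have $d(j')>2D'$, so the weight $\rho_j=e^{-\gamma\min(|j-j'|,D')}$ is admissible. Take $v=w$, $\Theta=J$ and $f=(\lambda+J)z$. Then $\|f\|_\rho^2\le C\dot Jm$, $\eta/m\le\eta^{0.9}$, and $m(0)\le C\alpha^2$.

The ratio $\phi=F/m$ satisfies $\phi(0)\ge c_4\alpha^2-CJ(0)$ for a constant $c_4>0$. While $\phi>0$, (24) and (25) give

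$$\dot\phi\ge3.6r^2-2\phi r-C(\dot J+\eta^{0.9})\ge\tfrac14\phi^2-C(\dot J+\eta^{0.9}).$$

Put $T_1=9/(c_4\alpha^2)$, and suppose that $J(T_1)<c_3\alpha^2$ with $c_3$ small. Then $\phi$ stays positive on $[0,T_1]$, and

$$\phi(t)\ge\tfrac12c_4\alpha^2+\tfrac14\int_0^t\phi^2 .$$

This forces $\phi$ to blow up before $T_1$, contradicting $\phi\le C$. So (26) holds. By (23), $\int_s^t\lambda\le C-c_3\alpha^2(t-s)$ for all $s\le t$.

*Step 4: removing the initial outer taps.* Let $\beta(0)$ be the restriction of $w(0)$ to $\{d\le2D'\}$. With $\lambda(t)$ taken from the true trajectory, let

$$\dot\beta=\lambda\mathbf C\beta+PH^*(k|H\beta|^2H\beta).$$

By (21) and variation of constants, $B=\|\beta\|_\infty$ satisfies

$$B(t)\le C\delta\alpha e^{-c\alpha^2t}+C\int_0^te^{-c\alpha^2(t-s)}B(s)^3\,ds .$$

For small $\delta$, a continuity argument gives $B(t)\le2C\delta\alpha e^{-c\alpha^2t}\le\alpha e^{-c\alpha^2t}$. Thus $\int_0^\infty B^2\le C$. The same formula in $\ell^2$ then gives $\|\beta\|\le C$.

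From now on, use Step 2 with

$$v=w-\beta,\qquad\Theta=\max(J,c_3\alpha^2),\qquad\rho_j=e^{-\gamma\min\{(d(j)-D')_+,\,D'\}} .$$

This weight equals $1$ on the end zone and $e^{-\gamma D'}$ on the support of $v(0)$. Hence $m(0)<m_*:=Ce^{-\gamma D'}$, where we take $C\ge1$ so that $m_*\ge\eta^{1/20}$. We shall prove

$$m(t)<\sqrt{m_*}\qquad\text{for all }t. \tag{27}$$

Suppose not. Then there is an interval $[t_1,t_2]$ on which $m_*\le m\le\sqrt{m_*}$, with $m(t_1)=m_*$ and $m(t_2)=\sqrt{m_*}$. Steps 5 and 6 take place on this interval.

*Step 5: an almost monotone quantity.* Subtracting the equations for $w$ and $\beta$ gives

$$|f_a|\le|\lambda+\Theta||\zeta_a|+C\bigl(B|\zeta_a|^2+B^2|\zeta_a|\bigr).$$

Put $\ell=\dot J/J+\alpha^2e^{-c\alpha^2t}+\eta^{0.9}$. Use (23), (26), $\alpha^2\le C\Theta$ and $\sum_a\rho_a|\zeta_a|^4\le C(|F|+\Theta m)$ to obtain

$$\|f\|_\rho^2+\dot Jm+\eta\le C\ell\,(|F|+\Theta m). \tag{28}$$

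Since $\eta$ is much smaller than $\Theta m$, (25) gives a constant $u_0>0$ such that

$$F+2u_0\Theta m\le1.1\,rm+C\|f\|_\rho\sqrt m. \tag{29}$$

Define

$$u=\frac F{\Theta m},\qquad W=\begin{cases}-mu/u_0,&u\le-u_0,\\[2pt] mu_0^2/(u+2u_0)^2,&u\ge-u_0.\end{cases}$$

The function $W$ is positive and locally Lipschitz. Since $-C\le u\le CN$,

$$cm/N^2\le W\le Cm. \tag{30}$$

We claim that, almost everywhere,

$$\frac d{dt}\log W\le C\ell. \tag{31}$$

If $u\le-u_0$, then $W=-F/(u_0\Theta)$. The claim follows from (24), (28) and $\dot\Theta\ge0$.

If $u\ge-u_0$, put $U=u+2u_0$, so that $|u|\le U$ and $1\le CU$. By (28) and (29), $\Theta U\le1.1r+C\sqrt{\ell\Theta U}$. Multiplying by $r/\Theta$ and using Young's inequality gives

$$Ur\le1.2\,r^2/\Theta+C\ell U .$$

By (24), (28) and $\dot\Theta/\Theta\le\ell$, it follows that

$$\dot U\ge3.6\,r^2/\Theta-2Ur-C\ell U\ge Ur-C\ell U .$$

Together with $\dot m/m\le2r$, this proves (31).

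*Step 6: long stays near equilibria.* The term $\eta^{0.9}$ in $\ell$ cannot be integrated over unbounded times, so nearly stationary stretches need separate treatment. For $t\ge N^3$ we have $\Theta=J$ and $\|\beta\|+\|\dot\beta\|\le\eta$. Since $m\le\sqrt{m_*}$, we then also have $k_a|z_a|^2\le J/4$ on the end zone.

Suppose that $t\ge N^3$ and $\|G\|\le\tau$, where $\eta\le\tau\le N^{-2}$. By (8), $\lambda=-J+O(\tau)$. Let $\chi$ be the indicator of the end zone. By (20), $|g_a|\le C\tau$ outside the end zone, and

$$\langle g,\chi z\rangle=\langle G,w\rangle-\langle g,(1-\chi)z\rangle=O(\tau).$$

Consequently,

$$\|\chi z\|^2\le CN\tau,\qquad|z_a|\,\bigl|k_a|z_a|^2-J\bigr|\le C\tau\quad\text{outside the end zone.} \tag{32}$$

As $J\ge c/N$, this excludes $k_a|z_a|^2=J/2$. So the set $S=\{a:k_a|z_a|^2>J/2\}$ is constant on any time interval on which $t\ge N^3$ and $\|G\|\le N^{-2}$. Summing over the entries with the help of (32) also gives

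$$F=-J^2\sum_{a\in S}\rho_a/k_a+O(N\tau). \tag{33}$$

Call $t$ a *resting time* if $t\ge N^3$ and $\|G\|\le\eta^{1/3}$. At such a time the right side of (29) is $O(\eta^{1/3})$. Hence $u\le-u_0$ and $W\ge m_*$. By (33),

$$\frac WJ=\frac1{u_0}\sum_{a\in S}\frac{\rho_a}{k_a}+O(N^3\eta^{1/3}).$$

Thus the values of $\log(W/J)$ at two resting times with the same $S$ differ by at most $\eta^{1/4}$.

Divide $[t_1,t_2]$ into at most $CN^5$ intervals, on each of which $J$ increases by at most $N^{-5}$. The Hessian of $J$ is bounded along the trajectory, so $\frac d{dt}\|G\|^2\le C\|G\|^2\le C\dot J$. Within each interval, therefore, $\|G\|\le N^{-2}$ from the first resting time onwards. So $S$ is the same at the first and last resting times of the interval. Between these two times, $\log W$ increases by at most $\eta^{1/4}$ plus the increase of $\log J$.

The remaining times are not resting times, and have total measure at most $N^3+C\eta^{-2/3}$. On them we use (31). Since $c/N\le J\le C$, we obtain

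$$\log\frac{W(t_2)}{W(t_1)}\le C\log N+C\eta^{0.9}(N^3+\eta^{-2/3})+CN^5\eta^{1/4}\le C\log N .$$

By (30), $\sqrt{m_*}\le N^Cm_*$. This is false for large $K$, which proves (27).

*Step 7: the limit.* Since $\beta\to0$, (27) shows that at the limit point the set $S$ lies outside the end zone. By (20), $\operatorname{mmse}_a\le C\eta^2$ for $a\in S$. So $\vartheta\le C\sqrt N\eta\le c_*J$, and Lemma 2 applies. Apart from a null set of starts, the limit is stable, with error at most $C\eta^2\le e^{-cD}$. ∎

### A.5 Proof of Theorem 3

Constants may now depend on the sources, the channel, $N$ and the start. In real coordinates, the rescaled rule (4) reads

$$w(t+1)=w(t)+\mu(t)\bigl[G(w(t))+\Phi(w(t))\,\xi(t)\bigr],$$

where $\Phi$ is a matrix of polynomials and $\xi(t)$ is a vector of centered monomials in $X(t)$. Put $\tilde\xi=(\xi,\ \|\xi\|^2-E\{\|\xi\|^2\})$.

Let $\mathcal F_t$ be generated by the sources and the noise up to time $t$. Replacing their values at time $t-l$ by independent copies changes $\tilde\xi(t)$ by at most $Ce^{-c|l|}$ in $L^2$. Hence

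$$\tilde\xi(t)=\sum_l\Bigl(E\{\tilde\xi(t)\mid\mathcal F_{t-l}\}-E\{\tilde\xi(t)\mid\mathcal F_{t-l-1}\}\Bigr),$$

where the $l$-th terms form a martingale difference sequence in $t$ with $L^2$ norms at most $Ce^{-c|l|}$.

Apply Doob's inequality for each $l$ and sum over $l$. It follows that $\sum\mu(t)\tilde\xi(t)$ converges almost surely, and that

$$\Delta(t)=\sup_{t'\ge t}\Bigl(\mu(t')+\Bigl\|\sum_{s\ge t'}\mu(s)\tilde\xi(s)\Bigr\|\Bigr)$$

satisfies $\Delta(t)\to0$ almost surely and $E\{\Delta(0)\}\le C\sqrt{\mu_0}$.

Consider a stretch of iterations that starts at $t$, has $\sum\mu\le T+1$, and stays in a fixed ball. Assume $\Delta(t)\le1$. Each step is $O(\Delta(t))$, and the total variation of $w$ is at most $C\sum\mu(1+\|\xi\|^2)\le C_T$. Summation by parts therefore bounds all partial sums of $\mu\Phi(w)\xi$ by $C_T\Delta(t)$.

By Gronwall's inequality, the iterates stay within $C_T\Delta(t)$ of the averaged trajectory from $w(t)$. Choose the ball to contain all the averaged trajectories concerned well inside it. For small $\Delta(t)$, the iterates then cannot leave the ball.

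The set $\mathcal O=\{cw^\infty:|c|=1\}$ attracts a neighborhood exponentially under (6), because the Hessian is negative definite transversally to it. Choose a neighborhood $\{\operatorname{dist}(w,\mathcal O)\le r_0\}$ and a time $T$ with two properties. First, at all times from $T$ on, the flow has at least halved the distance to $\mathcal O$ of every point of this neighborhood. Second, at all such times the trajectory from $w(0)$ is within $r_0/2$ of $\mathcal O$.

For small $\mu_0$, Markov's inequality makes $\Delta(0)$ as small as required with probability at least $1-\varepsilon$. On this event, split the iterations into successive stretches with $T\le\sum\mu\le T+1$, starting at times $t_i$. The first stretch ends in the neighborhood. After that, the distances $d_i=\operatorname{dist}(w(t_i),\mathcal O)$ satisfy

$$d_{i+1}\le d_i/2+C_T\Delta(t_i)\le r_0 .$$

Hence $d_i\to0$. The tracking bound gives convergence between the times $t_i$ as well. ∎
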